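\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{The cost of accuracy in finite zero-sum risk-sensitive continuous-time stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} We study the cost of solving, to accuracy $\eps$, a finite-horizon zero-sum risk-sensitive stochastic game for continuous-time Markov chains with finite state and action spaces and normalized horizon and rates. The value iteration of Zhang, Guo and Xia needs only $o(\log(1/\eps))$ iterations. Nevertheless, for every $\delta>0$ we construct six-state games with $O(\log^2(1/\eps))$ actions whose value, as a function of time, needs $\eps^{-1/2+\delta}$ coefficients in any piecewise polynomial approximation. The exponent $1/2$ is sharp. Under the strong exponential time hypothesis (SETH), even a single value cannot be computed in time $\eps^{-1/2+\delta}$ times a polynomial in the input length. This barrier is caused by simultaneous moves. For turn-based games with $N$ state-action pairs and $\eps=N^{-p}$, $p$ fixed, we give a value iteration-type algorithm that runs in time $N^{\sqrt{2p}}$ times a polynomial of fixed degree. Moreover, the exponent $\sqrt{2p}$ is optimal up to an additive constant, unconditionally for the numbers of coefficients and of policy switches, and under SETH for the running time.

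\section{Introduction}

Stochastic games, introduced by Shapley \cite{Sh}, describe a Markov system steered by two players with opposite interests. Sensitivity to risk is commonly modelled by an exponential utility, following Howard and Matheson \cite{HM}. For this criterion, B\"auerle and Rieder \cite{BR} treat discrete-time games on Borel spaces. In continuous time, Ghosh, Kumar and Pal \cite{GKP} study the infinite horizon, Wei \cite{Wei} the finite horizon, and Golui \cite{Go} piecewise deterministic dynamics.

Zhang, Guo and Xia \cite{ZGX} prove that finite-horizon games with unbounded rates have Nash equilibria under drift, growth and continuity-compactness conditions. For bounded data they also give a value iteration-type algorithm, whose error after $n$ iterations is $O(C^n/n!)$. Each iteration, however, solves a matrix game at \emph{every} instant and integrates the values. It is natural to ask whether this can be implemented at a cost polynomial in $\log(1/\eps)$, or at least at a cost that is a small power of $1/\eps$. For risk-neutral discrete-time games with discounted, average or reachability payoffs, Asadi, Chatterjee, Ibsen-Jensen and Totzke \cite{ACIT} have recently obtained an algorithm polynomial in the input length and $\log(1/\eps)$.

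In continuous time, most is known for risk-neutral \emph{turn-based} games, where only one player has a choice at each state. Optimal policies with finitely many switches exist \cite{Mi,RS}. Fearnley, Rabe, Schewe and Zhang \cite{FRSZ} give schemes of every order $k$, with about $\eps^{-1/k}$ time steps. Their bound on the number of polynomial pieces per step gains a factor proportional to the number of states with each order. For $N$ state-action pairs, boundedly many actions per state and $\eps=N^{-p}$, this gives $N^{p/k+k+O(1)}$ pieces, which is $N^{2\sqrt p+O(1)}$ for the best $k$.

On the negative side, Majumdar, Salamati and Soudjani \cite{MSS} relate \emph{exact} questions on continuous-time Markov decision processes to the bounded continuous Skolem problem. Balaji et al.\ \cite{BKNPS} prove EXPTIME-completeness for discrete-time decision processes with an exponentially long horizon. For general Lipschitz differential equations, Heinrich and Milla \cite{HMi} show that randomized methods need order $\eps^{-2/3}$ evaluations of a black-box right-hand side. Kawamura \cite{Ka} proves PSPACE-completeness when the right-hand side is given by a program. None of these results gives the exponent of $1/\eps$ for an explicitly listed game with unit horizon and unit rates. Indeed, the equation of a turn-based game is only Lipschitz, and yet it admits schemes of every order.

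In this paper, we first show that simultaneous moves impose an order barrier of two (Theorem \ref{T1}). There are very small games on which no choice of mesh and polynomial degrees essentially improves on linear interpolation. Under SETH the same exponent $1/2$ bounds the running time of every algorithm from below. Both statements already apply to the second iterate of \cite{ZGX}. We then settle the turn-based case up to an additive constant in the exponent. Value iteration with restarts on successively finer grids lowers the exponent $2\sqrt p$ to $\sqrt{2p}$ (Theorem \ref{T3}). This is optimal even with one player, unconditionally for the size of the solution and under SETH for the running time (Theorem \ref{T2}).

Section 2 describes the model, and Section 3 collects preliminary facts. We prove the lower bounds in Section 4 and give the algorithm in Section 5. Two examples and a conclusion follow in Sections 6 and 7. The longer proofs are in the appendices.

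\section{The model and the measures of cost}

\textbf{Notation:} $\|\cdot\|$ is the maximum norm, $z^\pm:=\max\{\pm z,0\}$, and $\val$ is the value of a matrix game in which the row player maximizes.

As in \cite{ZGX}, a game is a tuple
\[
\M:=\{S,\ (A(x),B(x),x\in S),\ r(x,a,b),\ q(y|x,a,b),\ g(x)\}.
\]
It consists of a state space, the action sets of players 1 and 2, a payoff rate, conservative transition rates and a terminal reward. Put $G:=e^{g}$, and let $N$ be the number of triples $(x,a,b)$ with $a\in A(x)$, $b\in B(x)$. The following is assumed throughout.

\begin{ass}\label{A1}
\begin{description}
\item[(i)] The sets $S$, $A(x)$, $B(x)$ are finite. The horizon and the risk-sensitive parameter equal one.
\item[(ii)] $|r|\le1$, $|q(x|x,a,b)|\le1$ and $1\le G\le2$.
\item[(iii)] The values of $r$, $q$, $G$ are rational and are listed in binary. Their total length is denoted by $|\M|$.
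\end{description}
\end{ass}

Policies $\pi_1,\pi_2$ may be randomized and history-dependent. Player 1 maximizes, and player 2 minimizes,
\[
J(\pi_1,\pi_2,x):=\mathbb{E}_x^{\pi_1,\pi_2}\Big[e^{\int_0^1 r(x_s,\pi_1,\pi_2)\,ds}\,G(x_1)\Big],
\]
where $r$ and $q$ are averaged over the current mixed actions. The value is denoted by $\M(x)$. A policy is \emph{$\eps$-optimal} if it guarantees its player the value up to $\eps$ from every initial state. The game is \emph{turn-based} if, for each $x$, one of $A(x),B(x)$ is a singleton. It is a \emph{one-player game} if every $B(x)$ is a singleton.

Let $u(t,x)$ be the value when time $t$ remains. In the notation of \cite{ZGX}, $u(t,x)=\varphi(1-t,x)$.

\begin{defn}
For $0<\eps\le1$, let $\mathcal C(\M,\eps)$ be the minimum of $\sum_I(1+\deg P_I)$ over all partitions of $[0,1]$ into intervals $I$ and all $\mathbb R^S$-valued polynomials $P_I$ with $\|P_I(t)-u(t)\|\le\eps$ on $I$.
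\end{defn}

Thus $\mathcal C$ counts the coefficients per state in the best piecewise polynomial approximation, with free mesh and free degrees. We also say that a Markov policy has at most $m$ \emph{switches} if it is constant in time on each interval left by removing $m$ points from $(0,1)$.

Running times count bit operations. A randomized algorithm must be correct with probability $2/3$, which can be amplified by taking medians. We use SETH \cite{IP} in its randomized form, and only where we say so: for every $\delta>0$ there is a clause width for which satisfiability of CNF formulas in $n$ variables cannot be decided in randomized time $O(2^{(1-\delta)n})$.

\section{Preliminaries}

For $v\in\mathbb R^S$, put
\[
\ell_{x,a,b}(v):=r(x,a,b)v(x)+\sum_y q(y|x,a,b)v(y),\qquad H(v)(x):=\val\,[\ell_{x,a,b}(v)]_{a,b}.
\]
These maps are $3$-Lipschitz and vanish at $0$. By \cite[Proposition 4.1]{ZGX}, the value exists and $u$ is the unique solution of the Shapley equation
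\begin{equation}\label{SE}
u'(t)=H(u(t)),\qquad u(0)=G.
\end{equation}
The algorithm of \cite{ZGX} is the iteration
\begin{equation}\label{VI}
v_{n+1}(t)=G+\int_0^tH(v_n(s))\,ds.
\end{equation}

\begin{lem}\label{L1}
Let $w:[0,1]\to\mathbb R^S$ be continuous and piecewise $C^1$, with $w(0)=G$. Inequalities for $w'$ are required at all but finitely many $t$.
\begin{description}
\item[(a)] $\|u\|\le6$, and $u'$ is $54$-Lipschitz.
\item[(b)] If $\|w'-H(w)\|\le\delta$, then $\|w-u\|\le7\delta$.
\item[(c)] Let $\pi_1$ play $a(t,x)$ when time $t$ remains. If $w'(t,x)\le\ell_{x,a(t,x),b}(w(t))+\delta$ for all $x,b$, then $J(\pi_1,\pi_2,x)\ge w(1,x)-3\delta$ for all $\pi_2,x$. The symmetric statement holds for player 2.
\end{description}
\end{lem}

\begin{proof}
Since $0\le u\le2e$, part (a) follows from \eqref{SE}. Part (b) is Gronwall's inequality, as $(e^3-1)/3<7$. For (c), the process $e^{\int_0^s r}w(1-s,x_s)$ has drift at least $-e\delta$. Now apply Dynkin's formula \cite[Lemma 3.2(a)]{ZGX}.
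\end{proof}

The next lemma says that a staircase is expensive to approximate.

\begin{lem}\label{L2}
Let $D:=u(\cdot,x)-u(\cdot,x')$. Suppose that $[0,1]$ contains $m$ disjoint open intervals of a common length $\lambda$ such that $D$ increases by more than $20\eps$ across each, and is constant on a subinterval of each of length $\lambda/4$. Then $\mathcal C(\M,\eps)\ge m$.
\end{lem}

\begin{proof}
Let one of these intervals, $E$, lie in a piece $I$. The polynomial $P:=P_I(\cdot,x)-P_I(\cdot,x')$ is within $2\eps$ of $D$ on $I$. By the mean value theorem, $P'\le16\eps/\lambda$ at some point of $E$ and $P'>16\eps/\lambda$ at another. So the nonzero polynomial $P'-16\eps/\lambda$ has a root in $E$, and $I$ contains at most $\deg P_I$ of the intervals. Each interval lying in no piece contains a breakpoint, and there are fewer breakpoints than pieces.
\end{proof}

All our examples have the following form. Storing a signed quantity as a difference of two values is a familiar device; compare \cite{BKNPS,MSS}.

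\begin{defn}
A game is \emph{paired} if its states are $0^\pm,1^\pm,2^\pm,\dots$, if $r\equiv1$, $G(0^+)=2$ and $G=1$ elsewhere, and if it moves as follows. State $0^+$ is absorbing, and $0^-$ jumps to $0^+$ at rate one. Each state $x=i^\pm$ with $i\ge1$ is left at rate one, according to a law $P(\cdot|x,a,b)$ on the states of smaller index.
\end{defn}

For a paired game, put $d_i(t):=u(t,i^+)-u(t,i^-)$. Equation \eqref{SE} gives $d_0\equiv1$ and
\begin{equation}\label{PE}
u'(t,x)=\val\Big[\sum_yP(y|x,a,b)u(t,y)\Big]_{a,b},\qquad x=i^\pm,\ i\ge1.
\end{equation}
Here $J=e\,(1+\mathbb P(x_1=0^+))$. Hence our lower bounds on running time and on switches also hold for risk-neutral time-bounded reachability.

\section{The lower bounds}

We begin with simultaneous moves. Encoding a counting problem as the integral of a sum of small bumps goes back to Friedman \cite{Fr}. The difficulty here is to obtain exponentially many bumps from one small matrix game with bounded entries, while keeping them almost as high as they are wide. Let $\#\Psi$ denote the number of satisfying assignments of a formula $\Psi$.

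\begin{prop}\label{P1}
Fix an integer $c\ge1$ and put $L:=6\cdot2^c$. Let $\Psi$ be a CNF formula with $n=ck$ variables and $m\ge0$ clauses. Divide $[0,1]$ into closed cells of length $h:=L^{-k}$. In polynomial time one can construct a paired game with six states and $O(k(k+m))$ actions per player such that
\begin{equation}\label{tent}
d_2(t)=\frac{7^{-k}}{4W}\int_0^tf(s)\,ds,\qquad W:=3(k+2)^2(2kL+k+m+1).
\end{equation}
Here exactly $\#\Psi$ cells are \emph{good}, and each good cell lies between two cells that are not good. On a good cell, $f$ is the distance to the nearer endpoint. Elsewhere $f=0$.
\end{prop}

We prove this in Appendix A. Note that $d_2$ increases across each good cell by
\begin{equation}\label{omega}
\omega:=\frac{7^{-k}h^2}{16W}=\frac{4^{-n}\,252^{-k}}{16W}\ \ge\ \frac{2^{-(2+8/c)n}}{16W}.
\end{equation}

\begin{thm}\label{T1}
Under Assumption \ref{A1}, the following statements hold.
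\begin{description}
\item[(a)] Every game satisfies $\mathcal C(\M,\eps)\le8\eps^{-1/2}$. For every $\delta>0$ and all sufficiently small $\eps$, there is a six-state game, with $O_\delta(\log^2(1/\eps))$ actions per player and $|\M|$ polynomial in $\log(1/\eps)$, such that
\[
\mathcal C(\M,\eps)\ge\eps^{-1/2+\delta}.
\]
\item[(b)] Suppose that an algorithm computes $\M(x)$ within $\eps$ in time $|\M|^{O(1)}\eps^{-\alpha}$, $\alpha>0$, for all six-state games. Then, for all $\gamma\in[0,1]$ and $\delta>0$, one can compute $\#\Psi$ within $2^{\gamma n}/3$ in time $2^{(\alpha(2-\gamma)+\delta)n}(n+m)^{O(1)}$, for CNF formulas with $n$ variables and $m$ clauses.
\item[(c)] Under SETH, no algorithm as in (b) has $\alpha<1/2$.
\end{description}
\end{thm}

\begin{proof}
(a) By Lemma \ref{L1}(a), linear interpolation with step $\lambda$ has error at most $54\lambda^2/8$. Hence $\mathcal C\le2\lceil\sqrt{7/\eps}\,\rceil\le8\eps^{-1/2}$.

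For the lower bound, apply Proposition \ref{P1} to the formula with no clauses, taking the largest $k$ with $\omega>20\eps$. Since $W=O_c(k^3)$,
\[
k=(1+o(1))\,\frac{\log_2(1/\eps)}{2c+\log_2 252}.
\]
Join each of the $2^{ck}$ good cells to the cell before it. The interiors of these unions satisfy the hypotheses of Lemma \ref{L2} with $D=d_2$. So $\mathcal C\ge2^{ck}\ge\eps^{-c/(2c+8)}$ for small $\eps$, and it suffices to take $c$ large.

(b) Choose $c$ with $8\alpha/c<\delta$. Make $n$ a multiple of $c$ by adding fewer than $c$ variables, fixed by unit clauses. Then $\M(2^+)-\M(2^-)=\omega\,\#\Psi$. Two calls with $\eps$ a sufficiently small constant multiple of $2^{\gamma n}\omega$ give the required estimate. The time bound follows from \eqref{omega}.

(c) For $\gamma=0$, part (b) decides satisfiability in time $2^{(2\alpha+\delta)n}(n+m)^{O(1)}$, whatever the clause width.
\end{proof}

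We turn to one-player games. A \emph{network} is a list of functions $d_0\equiv1,d_1,d_2,\dots$ on $[0,1]$, in which each \emph{gate} $d_i$, $i\ge1$, has the form
\begin{equation}\label{gate}
d_i(t)=\int_0^t\Big(\sum_{j<i}c_{ij}d_j(s)\Big)^+ds,\qquad c_{ij}\in\mathbb Q,\quad\sum_j|c_{ij}|\le1.
\end{equation}
Every network is realized by a paired one-player game. State $i^+$ has two actions. Action \emph{on} puts mass $c_{ij}^+$ on $j^+$ and mass $c_{ij}^-$ on $j^-$, and divides the remaining mass equally between $0^+$ and $0^-$. Action \emph{off} is the same with $j^+$ and $j^-$ interchanged. State $i^-$ has only the action \emph{off}. In \eqref{PE}, the entry for \emph{on} minus the entry for \emph{off} is $\sum_jc_{ij}d_j$, so \eqref{gate} holds. Here $N$ is two plus three times the number of gates.

A \emph{signal} is a rational linear combination of the $d_i$. Its \emph{weight} is the sum of the absolute values of its coefficients. If a signal $\zeta$ has weight at most an integer $W$, then one new gate, with integrand $(\zeta/W)^+$, makes $\int_0^t\zeta^+$ a signal of weight $W$.

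\begin{prop}\label{P2}
Let $k\ge1$, $L\ge2$, $\kappa\ge4$ be integers, and put $R:=(2\kappa+8)L$.
\begin{description}
\item[(a)] There are a network with $6kL+1$ gates, a signal $\xi$ of weight at most $R^{k(k+5)/2}$, and $L^k$ disjoint open intervals $E$ of equal length with the following properties: $\xi\le0$ on the first quarter of each $E$, and both $\int_E\xi^+$ and $\int_E\xi^-$ are at least $R^{-k}$.
\item[(b)] Let $\Psi$ be a CNF formula with $ck$ variables and $m$ clauses, and let $L=2^c$, $\kappa=4(k+m)$. There is a network with $6(k+m+1)L+2$ gates whose last gate $d$ satisfies $d(1)=0$ if $\Psi$ is unsatisfiable, and $d(1)\ge\frac12R^{-(k+1)(k+8)/2}$ otherwise. For fixed $k$, its game can be written down in time $N^{2+o(1)}$.
\end{description}
\end{prop}

We prove this in Appendix B.

\begin{thm}\label{T2}
Fix $p\ge32$ and let $\eps=N^{-p}$. Consider one-player games that satisfy Assumption \ref{A1}, have at most two actions per state, and have $|\M|\le N^3$.
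\begin{description}
\item[(a)] There are such games, with $N$ arbitrarily large, for which $\mathcal C(\M,\eps)\ge N^{\sqrt{2p}-5}$ and every $\eps$-optimal piecewise constant Markov policy, randomized or not, has at least $N^{\sqrt{2p}-5}$ switches.
\item[(b)] Under SETH, no algorithm computes $\M(x)$ within $\eps$ in time $O(N^{\sqrt{2p}-6})$ for all such games.
\end{description}
\end{thm}

\begin{proof}
(a) Take $k:=\lfloor\sqrt{2p}\rfloor-4$ and $\kappa:=4$, and let $L\to\infty$. Add to the network of Proposition \ref{P2}(a) the gate $d_i:=R^{-k(k+5)/2}\int_0^t\xi^+$. Then $N=18kL+8$, $R=16L$ and $|\M|=O(N^2\log N)$. Across each $E$, $d_i$ increases by at least $\omega':=R^{-k(k+7)/2}$. Since $k(k+7)<(k+4)^2\le2p$, we have $\omega'>20\eps$ for large $L$. Lemma \ref{L2} gives $\mathcal C\ge L^k$. As $k>\sqrt{2p}-5$, we have $L^k\ge N^{\sqrt{2p}-5}$ for large $L$.

Now start at $i^+$, and let $\pi(t)$ be the probability of \emph{on} there when time $t$ remains. The remaining time at the first jump has density $e^{-(1-t)}$, which cancels the accumulated payoff factor $e^{1-t}$. After that jump the policy obtains at most $u(t,\cdot)$. Its loss is therefore at least
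\begin{equation}\label{loss}
R^{-k(k+5)/2}\int_0^1\big[(1-\pi(t))\,\xi^+(t)+\pi(t)\,\xi^-(t)\big]dt.
\end{equation}
If $\pi$ is constant on some $E$, this is at least $\omega'>\eps$. So each $E$ contains a switch.

(b) Take $k:=\lfloor\sqrt{2p}\rfloor-5\ge3$. Let $\Psi$ have $n$ variables and bounded clause width, so that $m=n^{O(1)}$. Add dummy variables and apply Proposition \ref{P2}(b) with $c:=\lceil n/k\rceil$. Both $N$ and $R$ are $2^{(1+o(1))n/k}$. Since $(k+1)(k+8)<(k+5)^2\le2p$, the gap in $d(1)$ exceeds $4\eps$ for large $n$. Thus two calls decide satisfiability, in total time $2^{(\rho+o(1))n}$ with $\rho:=(\sqrt{2p}-6)/k<1$. As $\rho$ does not depend on the clause width, this contradicts SETH.
\end{proof}

\section{Algorithm}

We now attain the exponent of Theorem \ref{T2} for all turn-based games. Write $\ell_{x,a}$ for the linear form of action $a$ of the player who moves at $x$, and order the actions. Call $a$ \emph{best for $v$} if it is the first action with $\ell_{x,a}(v)=H(v)(x)$.

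The algorithm applies \eqref{VI} to piecewise polynomials, as in \cite{FRSZ}. At regular restart points it shifts the old iterate so that it agrees with the new one, in the manner of deferred correction \cite{DGR}. Restarts at spacing $h$ multiply the residual by $O(h)$, and they cost little as long as they do not greatly outnumber the existing pieces. We can therefore use $h\approx N^{-j}$ in iteration $j$. After $k$ iterations there are about $N^{k+1}$ pieces, and the residual is about $N^{-k(k+1)/2}$.

\begin{algorithm}[!htb]
\caption{Value iteration with restarts on successively finer grids}
\textbf{Initialize:} $k\gets\lceil\sqrt{2p}\,\rceil$, $\eta\gets(128N)^{-k(k+1)/2}$, $v_0\equiv G$\;
\For{$j=1,\dots,k$}{
 $h\gets(128N)^{-j}$, $v_j(0)\gets G$\;
 \For{$i=0,\dots,1/h-1$}{
  $o_i\gets v_j(ih)-v_{j-1}(ih)$, rounded down to multiples of $\eta$\;
  on $[ih,(i+1)h)$ put $\tilde v:=v_{j-1}+o_i$, and let $\pi(t,x)$ be the best action at $x$ for $\tilde v(\eta\lfloor t/\eta\rfloor)$\;
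  extend $v_j$ continuously to $[ih,(i+1)h]$ by $v_j'(t,x)=\ell_{x,\pi(t,x)}(\tilde v(t))$\;
 }
}
\textbf{Output:} $v_k$, and the policies that play the final $\pi(t,x)$ when time $t$ remains\;
\end{algorithm}

The grid of step $\eta$ is never enumerated. The changes of $\pi$ are located by root isolation.

\begin{thm}\label{T3}
Fix $p\ge1$. For every turn-based game satisfying Assumption \ref{A1}, Algorithm 1 has the following properties.
\begin{description}
\item[(a)] $\|v_k(t)-u(t)\|\le N^{-p}$ for all $t$, and both output policies are $N^{-p}$-optimal.
\item[(b)] The function $v_k$ has $O(N^{\sqrt{2p}+2})$ polynomial pieces of degree at most $k$, and the policies have $O(N^{\sqrt{2p}+2})$ switches.
\item[(c)] The running time is $O(N^{\sqrt{2p}}|\M|^{C})$, where $C$ is an absolute constant.
\end{description}
The implied constants depend only on $p$.
\end{thm}

We prove this in Appendix C.

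\begin{rem}
Adding absorbing states increases $N$ without changing the other values. Hence, by Theorem \ref{T3}, turn-based games can be solved in time $|\M|^{O_\alpha(1)}\eps^{-\alpha}$ for \emph{every} $\alpha>0$, in contrast with Theorem \ref{T1}(c). By the same padding, the worst case of $\mathcal C(\M,N^{-p})$ is $N^{p/2+o(1)}$ for general games. For turn-based games it is $N^{\sqrt{2p}+O(1)}$.
\end{rem}

For comparison with Theorem \ref{T1}, we record what the known randomized midpoint method \cite{KW} gives for general games.

\begin{prop}\label{P3}
Under Assumption \ref{A1}, $\M(x)$ can be computed within $\eps$ in randomized time $|\M|^{O(1)}\eps^{-2/3}\log^{O(1)}(2/\eps)$.
\end{prop}

\begin{proof}
Let $1/h$ be a power of two, and let $\tau_i$ be independent and uniform on $[0,1]$. Put $U_0:=G$ and $U_{i+1}:=U_i+hH(U_i+\tau_ihH(U_i))$. In this formula round $\tau_i$ and $U_{i+1}$ down to multiples of $h^3$, and evaluate $H$ by linear programming. The vectors $\zeta_i:=hu'(ih+\tau_ih)-\int_{ih}^{(i+1)h}u'$ are independent and centred, with norm at most $54h^2$. By Lemma \ref{L1}(a), the errors $e_i:=U_i-u(ih)$ satisfy
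\[
\|e_{i+1}-e_i-\zeta_i\|\le12h\|e_i\|+O(h^3).
\]
By Gronwall's inequality, $\max_i\|e_i\|=O(h^2+\max_i\|\zeta_0+\dots+\zeta_i\|)$. By Kolmogorov's inequality in each coordinate, this is $O(|S|^{1/2}h^{3/2})$ with probability at least $2/3$. Choose $h$ accordingly.
\end{proof}

\begin{rem}\label{gap}
Under SETH the time exponent for general games thus lies in $[1/2,2/3]$, and we do not determine it. By Theorem \ref{T1}(b) with $\gamma=1/2$, any exponent below $2/3$ would estimate $\#\Psi$ within $2^{n/2}$ in time $2^{(1-\delta)n}(n+m)^{O(1)}$ for some $\delta>0$. Exhaustive search and plain sampling both need about $2^n$ steps for this task. We do not know whether SETH excludes such an improvement.
\end{rem}

\section{Examples}

\begin{exm}
Run \eqref{VI} from $v_0\equiv G$ on the game of Proposition \ref{P1}. From its transitions, given at the end of Appendix A, we obtain in turn
\begin{align*}
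v_n(t,0^+)-v_n(t,0^-)&=1 &&(n\ge0),\\
v_n(t,1^+)-v_n(t,1^-)&=t &&(n\ge1),\\
v_n(t,2^+)-v_n(t,2^-)&=d_2(t) &&(n\ge2).
\end{align*}
The lower bounds of Theorem \ref{T1} use only $d_2$. They therefore hold with the second iterate $v_2$ in place of $u$.
\end{exm}

\begin{exm}
Take $L=2$, $\kappa=4$ and any $k\ge1$ in the construction for Theorem \ref{T2}(a). This gives an acyclic decision process with $24k+6$ states, at most two actions per state, unit rates and unit horizon. By \eqref{loss}, every optimal piecewise constant Markov policy has at least $2^k$ switches, although the process makes at most one jump on average.
\end{exm}

\section{Conclusion}

We have shown that the fast convergence of value iteration does not make finite continuous-time games cheap to solve accurately. With simultaneous moves, the piecewise polynomial size of the solution has worst-case exponent exactly $1/2$ in $1/\eps$, and under SETH the running time has exponent at least $1/2$. For turn-based games at accuracy $N^{-p}$, the exponent in $N$ is $\sqrt{2p}+O(1)$ for the size and, under SETH, for the time. The gap in Remark \ref{gap} remains open, as does the additive constant in the turn-based case.

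\appendix
\section{Proof of Proposition \ref{P1}}

\emph{Step 1: cells.} Let $\Sigma:=\{0,\dots,L-1\}$. A word $w\in\Sigma^k$ labels the cell with left endpoint $\sum_jw_jL^{-j}$. Call a digit \emph{admissible} if it is odd and lies in $[L/3,2L/3)$. There are $2^c$ such digits, and we identify them with the assignments to a block of $c$ variables. A word and its cell are \emph{good} if all digits are admissible and the resulting assignment satisfies $\Psi$. The two neighbours of a good cell have the same first $k-1$ digits and an even last digit, so they are not good.

The words that are not good form a union of $m':=k+m$ boxes $\prod_{j=1}^kD_{\lambda,j}$, indexed by $\lambda\in\Sigma_0:=\{1,\dots,m'\}$. There is one box for each position at which a digit may be inadmissible, and one for each clause that may be violated. Put $\Sigma_j:=\Sigma$ for $j\ge1$.

\emph{Step 2: a matrix game.} Player 2 tries to name a box, and a word in it whose cell contains $t$. We linearize products of indicator variables as in \cite{SA}. Her variables are nonnegative numbers
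\[
y_j(\mu)\ \ (0\le j\le k),\qquad y_{ij}(\lambda,\mu)\ \ (0\le i<j\le k),\qquad z_j(\mu)\ \ (1\le j\le k),
\]
with $\lambda\in\Sigma_i$ and $\mu\in\Sigma_j$. We replace $y_{0j}(\lambda,\mu)$ by $0$ unless $\mu\in D_{\lambda,j}$. Consider the constraints
\begin{gather}
\sum_\lambda y_0(\lambda)=1,\qquad\sum_\mu y_{ij}(\lambda,\mu)=y_i(\lambda),\qquad\sum_\lambda y_{ij}(\lambda,\mu)=y_j(\mu),\label{C1}\\
-z_j(\mu)\le X_j(\mu)\le L^{-j}y_j(\mu)+z_j(\mu)\qquad(j\ge1),\label{C2}
\end{gather}
where
\[
X_j(\mu):=(t-\mu L^{-j})\,y_j(\mu)-\sum_{1\le i<j}\sum_\lambda\lambda L^{-i}y_{ij}(\lambda,\mu).
\]
Write all constraints as inequalities $F\le0$, using two for each equation. Let $\nu\ge0$ be the largest of the numbers $F$. Put
\[
Z:=\sum_{j=1}^k7^{-j}\sum_\mu z_j(\mu),\qquad\Theta:=2kL+m'+1,\qquad\rho:=(k+2)^2.
\]
The columns of the matrix game are the vertices of the simplex on which the variables sum to at most $\rho$. The rows are the inequalities $F$, and the entry is $Z+\Theta F$. Each entry has the form $M^0_{ab}+tM^1_{ab}$ with $|M^0_{ab}|,|M^1_{ab}|\le3\Theta\rho=W$. Since the payoff is affine in the variables, the value is the minimum of $Z+\Theta\nu$ over the simplex. We claim that
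\begin{equation}\label{claim}
\val(M^0+tM^1)=7^{-k}f(t),\qquad0\le t\le1.
\end{equation}

\emph{Step 3: the upper bound.} Suppose that $t$ lies in the cell of a word $w'$ that is not good. Let $w'_0$ index a box containing $w'$. Set all $y_j(w'_j)$ and $y_{ij}(w'_i,w'_j)$ equal to one, and all other variables equal to zero. Then $Z=\nu=0$. If instead $t$ is interior to a good cell, do the same for the nearer neighbour $w'$, but put $z_k(w'_k):=f(t)$. Then $\nu=0$ and $Z=7^{-k}f(t)$. Both points lie in the simplex.

\emph{Step 4: the lower bound.} As $Z+\Theta\nu\ge0$, we may assume that $t$ lies in the cell of a good word $w$. Define $\tau_j\in[0,1]$ by $t=\sum_{i\le j}w_iL^{-i}+\tau_jL^{-j}$, and put $\vartheta_j:=\min\{\tau_j,1-\tau_j\}$. Then $f(t)=\vartheta_kh$. For $j<k$ we have $\vartheta_j\ge1/3$, because $w_{j+1}$ is admissible. For any point of the simplex, put
\[
\Delta_j:=L^{-j}\sum_\mu|w_j-\mu|\,y_j(\mu),\qquad1\le j\le k.
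\]
We have
\[
X_j(\mu)=(w_j-\mu+\tau_j)L^{-j}y_j(\mu)+\sum_{1\le i<j}\Xi_{ij}(\mu),
\]
where
\[
\Xi_{ij}(\mu):=L^{-i}\sum_\lambda(w_i-\lambda)y_{ij}(\lambda,\mu)+w_iL^{-i}\Big(y_j(\mu)-\sum_\lambda y_{ij}(\lambda,\mu)\Big).
\]
Since \eqref{C1} holds up to $\nu$, we get $\sum_\mu|\Xi_{ij}(\mu)|\le\Delta_i+2L\nu$.

Use the right inequality of \eqref{C2} for $\mu<w_j$ and the left one for $\mu>w_j$. In these two cases, $w_j-\mu-1+\tau_j$ and $\mu-w_j-\tau_j$ respectively are at least $\vartheta_j|w_j-\mu|$. Summing over $\mu\ne w_j$ gives
\[
\sum_\mu z_j(\mu)\ge\vartheta_j\Delta_j-\sum_{1\le i<j}\Delta_i-2kL\nu.
\]
Multiply by $7^{-j}$ and sum over $j$. The coefficient of $\Delta_k$ is $7^{-k}\vartheta_k$. For $i<k$, the coefficient of $\Delta_i$ is at least $7^{-i}(\frac13-\frac16)\ge7^{-k}$. Hence
\begin{equation}\label{A4}
Z\ge7^{-k}\vartheta_k\sum_{j=1}^k\Delta_j-kL\nu.
\end{equation}

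Since $w$ is good, every box $\lambda$ has a position $j$ with $w_j\notin D_{\lambda,j}$. For this $j$ we have $\sum_{\mu\ne w_j}y_{0j}(\lambda,\mu)\ge y_0(\lambda)-\nu$. Therefore
\[
\frac1h\sum_j\Delta_j\ge\sum_j\sum_{\mu\ne w_j}y_j(\mu)\ge\sum_\lambda\sum_j\sum_{\mu\ne w_j}y_{0j}(\lambda,\mu)-kL\nu\ge1-(kL+m'+1)\nu.
\]
Together with \eqref{A4} and $7^{-k}\vartheta_kh\le1$, this yields $Z+\Theta\nu\ge7^{-k}f(t)$. So \eqref{claim} holds.

\emph{Step 5: the stochastic game.} Let $1^+$ jump to $0^+$ and $1^-$ to $0^-$, so that $d_1(t)=t$. Let $2^-$ jump uniformly to $0^+,0^-,1^+,1^-$. At $2^+$ the actions are the rows $a$ and columns $b$ above, and
\[
P(0^\pm|2^+,a,b):=\tfrac14(1\pm M^0_{ab}/W),\qquad P(1^\pm|2^+,a,b):=\tfrac14(1\pm M^1_{ab}/W).
\]
By \eqref{PE}, $d_2'(t)=\val(M^0+tM^1)/(4W)$, which proves \eqref{tent}. For fixed $c$ there are $O(k(k+m))$ variables and constraints, and every number has $O(k+\log(m+1))$ bits. \qed

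\section{Proof of Proposition \ref{P2}}

We build a clock whose number of oscillations is multiplied by $L$ at each level. Related folding constructions, without an integration between levels, appear in \cite{Te,FIS}; the latter also encodes assignments by instants of time. Splitting the variables into $k$ blocks follows \cite{PW}.

\emph{Step 1: a bump.} Put $\sigma:=2\kappa+8\ge16$ and $\tau:=2/\sigma$, so that $R=\sigma L$. Define $\beta$ by $\beta(0)=0$ and
\[
\beta'(s)=\frac{\sigma^2}2\Big[s^+-(s-\tau)^+-(s-\tfrac12+\tau)^++(s-\tfrac12-\tau)^++(s-1+\tau)^+-(s-1)^+\Big].
\]
Then $\beta$ vanishes outside $(0,1)$, is symmetric about $1/2$, and increases to $\beta(1/2)=\kappa+2$. Its slope is $\pm\sigma$ wherever $1\le\beta\le\kappa+1$. Also $\beta(1/4)=\kappa/2+1\le\kappa$.

For a signal $\zeta$, $j\ge0$ and $0\le i<L$, define
\[
\Lambda_{j,i}\zeta(t):=LR^j\int_0^t\beta'(L\zeta(s)-i)\,ds.
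\]
This costs six gates. Suppose that $\zeta$ has weight at most $W\ge1$. Each of the six arguments then has weight at most $2LW$, so $\Lambda_{j,i}\zeta$ has weight at most $6R^{j+2}W$. Thus
\begin{equation}\label{wt}
\text{the weights of }\Lambda_{j,0}\zeta,\dots,\Lambda_{j,L-1}\zeta\text{ sum to at most }\tfrac38R^{j+3}W.
\end{equation}

\emph{Step 2: the clock.} Let $\xi_0(t):=t$, which is one gate. For $j\ge1$ put
\[
z_{j,i}:=\Lambda_{j-1,i}\,\xi_{j-1},\qquad\xi_j:=\sum_iz_{j,i}-\kappa.
\]
By \eqref{wt} and $\kappa\le R/4$, the weight of $\xi_j$ is at most $W_j:=R^{j(j+5)/2}$.

We show by induction that $\{t:0<\xi_j(t)<1\}$ is a finite union of open intervals of length $R^{-j}$, on each of which $\xi_j$ is affine with slope $\pm R^j$. We also show that the rising intervals can be indexed as $U_w$, $w\in\{0,\dots,L-1\}^j$. For $j=0$ this is clear.

Assume it for $j-1$. The integrand of $z_{j,i}$ vanishes outside the intervals of level $j-1$, and has integral zero over each of them. Hence $z_{j,i}$ equals $\beta(L\xi_{j-1}-i)$ on the rising intervals, $-\beta(L\xi_{j-1}-i)$ on the falling ones, and zero elsewhere. In particular, at any time at most one of $z_{j,0},\dots,z_{j,L-1}$ is nonzero.

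Cut each $U_w$ into $L$ equal open \emph{slots} $E_{wi}$ of level $j$. On $E_{wi}$, the function $\xi_j+\kappa=z_{j,i}$ is a copy of $\beta$ run at speed $LR^{j-1}$. Outside these slots $\xi_j\le-\kappa$. So each slot contains one interval $F_{wi}$, its \emph{top}, on which $\xi_j>0$. The top contains one rising interval $U_{wi}$ and one falling interval, with slopes $\pm\sigma LR^{j-1}=\pm R^j$. This completes the induction.

In each slot, $\xi_j\le0$ on the first quarter, and $\xi_j$ crosses each of $[0,1]$ and $[-1,0]$ twice at speed $R^j$. So the integrals of $\xi_j^+$ and $\xi_j^-$ over the slot are at least $R^{-j}$. Taking $\xi:=\xi_k$ proves (a).

\emph{Step 3: masks.} Call a signal $y$ a \emph{mask of level $j$} if
\begin{itemize}
\item $y\ge-\kappa^2/2$ everywhere, and $y\ge0$ on the slots of level $j$;
\item on each top of level $j$, either $y\equiv0$ or $y\ge\kappa$ throughout.
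\end{itemize}
For such $y$,
\begin{equation}\label{mask}
(\xi_j-2y/\kappa)^+=\begin{cases}\xi_j&\text{on the tops of level $j$ where }y\equiv0,\\0&\text{elsewhere.}\end{cases}
\end{equation}
Indeed, $\xi_j\le-\kappa$ outside the slots, $\xi_j\le0$ outside the tops, and $\xi_j\le2$ everywhere.

\emph{Step 4: the formula.} Build the clock up to level $k+1$. Identify the digits at position $j\le k$ with the assignments to the $j$th block of $c$ variables. For a clause $C$, let $y_C$ be the sum of those $z_{j,i}$, $j\le k$, for which assignment $i$ to block $j$ satisfies $C$.

We have $y_C\ge-k(\kappa+2)\ge-\kappa^2/2$. Since $F_{wi}\subset E_{wi}\subset F_w$ for every nonempty word $w$, the signal $y_C$ is a mask of level $k$. It vanishes on $F_w$ exactly when $w$ violates $C$. Put
\[
\bar y_C:=\sum_i\Lambda_{k,i}(\xi_k-2y_C/\kappa),\qquad y:=\sum_C\bar y_C.
\]
The function $\Lambda_{k,i}\zeta$ depends only on $\zeta^+$. By \eqref{mask}, $\bar y_C$ therefore equals $\xi_{k+1}+\kappa$ on the tops $F_w$ of level $k$ for which $w$ violates $C$, and zero elsewhere. As $m(\kappa+2)\le\kappa^2/2$, the signal $y$ is a mask of level $k+1$. It vanishes on $F_{wi}$ exactly when $w$ satisfies $\Psi$.

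The weight of $\xi_k-2y_C/\kappa$ is at most $(1+2k/\kappa)W_k\le2W_k$. By \eqref{wt}, $\bar y_C$ has weight at most $W_{k+1}$. So $\xi_{k+1}-2y/\kappa$ has weight at most $2W_{k+1}$, and we may add the last gate
\[
d(t):=\frac1{2W_{k+1}}\int_0^t(\xi_{k+1}-2y/\kappa)^+\,ds.
\]
By \eqref{mask}, $d(1)=0$ if $\Psi$ is unsatisfiable. Otherwise
\[
d(1)\ge\frac{R^{-(k+1)}}{2W_{k+1}}=\tfrac12R^{-(k+1)(k+8)/2}.
\]
We have used $1+6L(k+1)+6Lm+1$ gates. In both parts, the $O(N^2)$ coefficients are explicit rationals with $O_k(\log R)$ bits. \qed

\section{Proof of Theorem \ref{T3}}

(a) Let $h_j:=(128N)^{-j}$, $\delta_0:=6$ and $\delta_j:=63h_j\delta_{j-1}+1400\eta$. Since $k\ge2$, we have $\eta\le2^{-21}$, and so $\delta_j\le6$ for all $j$. We show by induction that $\|v_j'-H(v_j)\|\le\delta_j$. For $j=0$ this holds because $\|H(G)\|\le6$.

Assume it for $j-1$. By Lemma \ref{L1}, $\|v_{j-1}\|\le48$, and hence $\|v_{j-1}'\|\le150$. So $\tilde v$ moves by at most $150\eta$ within one step of the fine grid, which gives
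\begin{equation}\label{near}
\|v_j'-H(\tilde v)\|\le900\eta.
\end{equation}
Put $D:=v_j-v_{j-1}$ and $\gamma:=\delta_{j-1}+903\eta$. Since $\|o_i-D(ih_j)\|\le\eta$, we get
\[
\|D'(t)\|\le\gamma+3\sup_{s\le t}\|D(s)\|,\qquad D(0)=0.
\]
By Gronwall's inequality, $\|D'\|\le e^3\gamma\le21\gamma$. On the $i$th restart interval it follows that $\|v_j-\tilde v\|=\|D-o_i\|\le21\gamma h_j+\eta$. As $h_j\le1/128$,
\begin{equation}\label{res}
900\eta+3\|v_j-\tilde v\|\le63h_j\delta_{j-1}+903(1+63h_j)\eta\le\delta_j.
\end{equation}
Together with \eqref{near}, this completes the induction.

Because $h_1\cdots h_k=\eta$ and $63h_j<1/2$, we have $\delta_k\le(6\cdot63^k+2800)\eta\le7\cdot63^k\eta$. Also $k(k+1)/2\ge\max\{p,k+1\}$. Hence $7\delta_k\le128^{k+1}\eta\le N^{-p}$, and Lemma \ref{L1}(b) gives the bound on $v_k-u$.

Now consider the last iteration. At a state of player 1, $v_k'(t,x)=\ell_{x,\pi(t,x)}(\tilde v(t))$. At a state of player 2, \eqref{near} gives $v_k'(t,x)\le\ell_{x,b}(\tilde v(t))+900\eta$ for every $b$. By \eqref{res}, Lemma \ref{L1}(c) applies with $\delta=\delta_k$. So player 1 guarantees at least $v_k(1,x)-3\delta_k$. By symmetry, player 2 guarantees at most $v_k(1,x)+3\delta_k$. Both policies are therefore $6\delta_k$-optimal.

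(b) Suppose that $v_{j-1}$ has $n_{j-1}$ pieces of degree at most $j-1$, with endpoints in $\eta\mathbb Z$; initially $n_0=1$. The restarts refine these into at most $n_{j-1}+1/h_j$ intervals, on each of which $\tilde v$ is a polynomial. Fix such an interval and a state $x$. List the successive actions $\pi(t,x)$, merging consecutive repetitions.

Let $a$ precede $a'$ in the order of the actions. Put $P:=\ell_{x,a}(\tilde v)-\ell_{x,a'}(\tilde v)$, with the sign reversed if player 2 moves. At a grid point, choosing $a$ implies $P\ge0$, and choosing $a'$ implies $P<0$. After adding a small positive constant to $P$, every alternation between $a$ and $a'$ forces a root. So the list has no alternating subsequence of length $k+2$.

Szemer\'edi \cite{Sz} proved that a sequence on $s$ symbols, with no equal neighbours and no alternating subsequence of length $k+2$, has length $O_k(s\log^*(2s))$. We need only the weaker bound $O_k(s\log 2s)$. Summing over the states gives
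\[
n_j\le\big(n_{j-1}+(128N)^j\big)\,O_k(N\log2N).
\]
Thus $n_k=O_k(N^{k+1}\log^k2N)$. Since $k+1<\sqrt{2p}+2$, part (b) follows.

(c) Let $Q$ be a common denominator of the data, with $\log Q=O(|\M|)$. All offsets and breakpoints lie in $\eta\mathbb Z$. So if the coefficients of all pieces of $v_{j-1}$ have a common denominator $Q_{j-1}$, then those of $v_j$ have the common denominator $Q_{j-1}Q\,j!\,\eta^{-(j+1)}$. Each piece is bounded by $48$ on a subinterval of $[0,1]$ of length at least $\eta$, so its coefficients are $O_k(\eta^{-k})$. Hence all numbers have $O_k(|\M|)$ bits.

On each interval in (b), use Sturm sequences and bisection to locate, relative to the fine grid, the roots of the at most $N^2$ nonzero polynomials $P$. This divides the grid points into $O_k(N^2)$ runs on which all comparisons are constant. One evaluation per run determines $\pi$. We then merge adjacent runs with the same actions and integrate exactly. The cost per interval is $O_k(|\M|^{C'})$ for an absolute constant $C'$. Together with (b) and $N\le|\M|$, this proves (c). \qed

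\end{document}
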